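# A Slepian Inequality for the Fano Factor of Level Crossings in Stationary Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical studies suggest that longer-lived correlations make the threshold crossings of a Gaussian signal more variable. We prove a comparison theorem that says when this is so. It concerns stationary Gaussian processes with equal variance, equal mean crossing rate and finite crossing variance, whose correlation functions are integrable together with two derivatives. Suppose that one correlation function lies above another and that the lower one is a Pólya frequency function, smooth away from the origin. Then the upper one has the larger long-time Fano factor at every threshold. More generally, it suffices that one conditional covariance of the lower process be nonnegative. This sign condition is also necessary when the spectral density has a polynomial lower bound. The proof rests on a second result: at the mean level, the Fano factor is a strictly convex functional of the correlation function. Three consequences hold at every threshold. The Fano factor of a damped oscillator increases with damping from critical damping onward. Equal time constants minimize it among cascades of $n\ge2$ relaxation stages. The squared exponential kernel minimizes it among Gaussian scale mixtures.

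**Index Terms:** level crossings, Gaussian processes, Fano factor, comparison inequality, total positivity, obstacle problem.

---

Threshold crossings of a Gaussian process serve as a model of neuronal spikes [1] and of damaging load cycles [2]. Their mean rate is fixed by the value and curvature of the correlation function at the origin [3]. The rest of the correlation function acts only on the fluctuations of the count. These are usually summarized by the Fano factor, the long-time ratio of variance to mean.

Rawat, Morone, Heeger and Martiniani [4] recently expressed the Fano factor at an arbitrary level as a single integral. Evaluating it for three families of processes, they observed that stronger damping and heavier correlation tails make crossings more variable. Their formula does not explain this pattern, since its integrand depends nonlinearly on the correlation function and on two of its derivatives. We ask whether there is a general law behind the observation: *at a fixed mean rate, does more correlation imply a larger Fano factor?*

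For the maximum of a Gaussian process, the corresponding question is answered by Slepian's inequality [5], from which a general comparison method has grown [6]. The theory of crossing counts has taken a different course. The second moment formula is classical [7], and its finiteness was characterized by Geman [8] and by Kratz and León [9]. At the mean level, the chaos expansion of Slud [10] gives lower bounds for the variance [11], [12]. Assaf, Buckley and Feldheim [13] showed, under mild mixing, that such a bound has the correct order of growth, with constants that depend on the process. These results treat one process at a time. We know of no earlier inequality that orders the crossing variances of two processes by their correlation functions.

Here we prove such an inequality, at all levels at once. It needs a sign condition on the lower correlation function, and none on the upper one. For the damped oscillator, the condition holds exactly when the correlations do not oscillate. The inequality also identifies the most regular members of several infinite-dimensional classes of processes. One of these results parallels the theorem of Aldous and Shepp [14] that the Erlang law is the least variable phase-type law of a given order.

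Section I sets up the problem. Section II states the two theorems and outlines the argument. Section III applies them to the three models of [4] and to larger classes. The complete proofs are in Appendices A–C.

## I. Description of the Problem

Let $X_t$ be a centered stationary Gaussian process with correlation function $r$. We choose the units of amplitude and time so that $r(0)=-r''(0)=1$. Levels are therefore measured in standard deviations. The unit of time does not affect the Fano factor.

Let $\mathcal C$ be the convex set of correlation functions $r\in C^2(\mathbb R)$ with this normalization that satisfy

$$
\int_0^1\frac{1+r''(t)}{t}\,dt<\infty,\qquad \int_0^\infty\big(|r|+|r'|+|r''|\big)\,dt<\infty .
$$

The first condition is Geman's, and is equivalent to finite variance of the crossing counts [8], [9]. The second guarantees a spectral density. In particular, $r$, $r'$ and $r''$ tend to zero at infinity.

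Following [4], write $p=r'(t)$ and $q=-r''(t)$. The vector $\mathbf Q=(X_0,X_t,\dot X_0,\dot X_t)$ has covariance matrix

$$
\Sigma=\begin{pmatrix}1&r&0&p\\ r&1&-p&0\\ 0&-p&1&q\\ p&0&q&1\end{pmatrix}.
$$

Let $\mathcal D$ be the open convex set of triples $(r,p,q)$ for which $\Sigma$ is positive definite. For a member of $\mathcal C$, the triple lies in $\mathcal D$ at every $t>0$. Given a function $E(r,p,q)$ and a curve $g(t)$, we write $E[g]=E(g,g',-g'')$.

### A. Mean and Variance of the Counting Processes

The number $N_u^\uparrow(T)$ of upcrossings of level $u$ in $[0,T]$ has mean $Te^{-u^2/2}/(2\pi)$ throughout $\mathcal C$. Let $f_{\mathbf Q}$ be the density of $\mathbf Q$, and define the scaled pair density

$$
K_u(r,p,q)=4\pi^2\int_0^\infty\!\!\int_0^\infty y_1y_2\,f_{\mathbf Q}(u,u,y_1,y_2)\,dy_1\,dy_2 .
$$

The second-order Rice formula [7], [4] reads

$$
\operatorname{Var}N_u^\uparrow(T)=\mathbb E N_u^\uparrow(T)+\frac1{2\pi^2}\int_0^T(T-t)\big(K_u[r]-e^{-u^2}\big)\,dt .
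$$

The function $K_u$ is smooth on $\mathcal D$. Near the zero triple, $K_u-e^{-u^2}=O(|r|+|p|+|q|)$, locally uniformly in $u$. Dominated convergence gives

$$
\mathrm F_r^\uparrow(u):=\lim_{T\to\infty}\frac{\operatorname{Var}N_u^\uparrow(T)}{\mathbb EN_u^\uparrow(T)}
=1+\frac{e^{u^2/2}}{\pi}\int_0^\infty\big(K_u[r]-e^{-u^2}\big)\,dt . \tag{1}
$$

The total number of crossings differs from $2N_u^\uparrow(T)$ by at most one. Its Fano factor is thus $2\mathrm F_r^\uparrow(u)$, and all our comparisons apply to it as well.

### B. The Tangency Covariance

When $r$ is of class $C^4$ on $(0,\infty)$, define

$$
\Gamma_r(t)=r''''-(-1,\;r'',\;0,\;r''')\;\Sigma^{-1}\,(r'',\;-1,\;-r''',\;0)^{\top},\qquad t>0 . \tag{2}
$$

If $X$ is twice differentiable in mean square, Gaussian regression shows that

$$
\Gamma_r(t)=\operatorname{Cov}\big(\ddot X_0,\ddot X_t\mid X_0,X_t,\dot X_0,\dot X_t\big).
$$

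This is the covariance of the two curvatures of a path that touches a level at times $0$ and $t$. We call it the *tangency covariance*. Definition (2) also covers processes, such as the damped oscillator, that have no second derivative.

An integrable function $r$ is a *Pólya frequency function* if $\det[r(x_i-y_j)]\ge0$ for every $n$ and all $x_1<\dots<x_n$ and $y_1<\dots<y_n$. This class contains $e^{-t^2/2}$ and $e^{-|t|}$, and it is closed under rescaling and convolution [15].

## II. Main Result

**Theorem II.1 (comparison).** *Let $r_*\in\mathcal C$ be of class $C^4$ on $(0,\infty)$.*

*(a) Suppose that $\Gamma_{r_*}(t)\ge0$ for all $t>0$. If $r\in\mathcal C$ satisfies $r(t)\ge r_*(t)$ for all $t$, and $r\ne r_*$, then*

$$
\mathrm F_r^\uparrow(u)>\mathrm F_{r_*}^\uparrow(u)\qquad\text{for every }u\in\mathbb R .
$$

*Moreover, $u^{-2}\big(\mathrm F_r^\uparrow(u)-\mathrm F_{r_*}^\uparrow(u)\big)$ is a completely monotone function of $u^2>0$.*

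*(b) The hypothesis $\Gamma_{r_*}\ge0$ holds whenever $r_*$ is a Pólya frequency function.*

*(c) Suppose that the spectral density of $r_*$ is at least $C(1+|\omega|)^{-N}$ for some $C,N>0$. If $\Gamma_{r_*}(t_0)<0$ for some $t_0>0$, then there is an $r\in\mathcal C$ with $r\ge r_*$ and $\mathrm F_r^\uparrow(0)<\mathrm F_{r_*}^\uparrow(0)$.*

*Proof sketch.* The gradient of $\mathrm F_r^\uparrow(0)$ with respect to $r(t)$ is a positive multiple of $\Gamma_r(t)$. This gives (c). Part (b) follows by writing $\Gamma_{r_*}$ as a limit of ratios of minors. Both are proved in Appendix A.

Slepian's interpolation does not prove (a), because the sign of the gradient is known only at $r_*$. At the mean level we use convexity instead (Appendix B). For $u\ne0$, we write $K_u$ as a positive mixture of truncated kernels $M$ that do not depend on $u$. On one side of a surface in $(r,p,q)$-space, $M$ equals $K_0$. On the other side, it can be integrated in closed form along a curve. A double obstacle problem produces a curve $g$ with $r_*\le g\le r$ that lies on the first side wherever $g>r_*$ and on the second wherever $g<r$. The mean-level result compares $g$ with $r_*$, and the closed form compares $g$ with $r$. Appendix C gives the details.

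In (a), the upper function $r$ may be nonmonotone, and its process may be much rougher than the reference process.

**Theorem II.2 (convexity; see Appendix B for proof).** *The map $r\mapsto\mathrm F_r^\uparrow(0)$ is strictly convex on $\mathcal C$.*

For example, let $X$ and $Y$ be independent, with different correlation functions in $\mathcal C$. The zeros of $(X+Y)/\sqrt2$ have the same mean rate as those of $X$ and $Y$, and a Fano factor strictly below the average of theirs.

## III. Applications

### A. Stochastic Damped Harmonic Oscillator

For damping ratio $\zeta>0$, the normalized correlation function $r_\zeta$ solves $r''+2\zeta r'+r=0$ on $t>0$, with $r(0)=1$ and $r'(0)=0$. Its spectral density is proportional to $\big[(1-\omega^2)^2+4\zeta^2\omega^2\big]^{-1}$.

**Corollary III.1.** *The inequality $\mathrm F_r^\uparrow(u)\ge \mathrm F_{r_\zeta}^\uparrow(u)$ holds for all $u$ and all $r\in\mathcal C$ with $r\ge r_\zeta$ if and only if $\zeta\ge1$. For every $u$, the Fano factor $\mathrm F_{r_\zeta}^\uparrow(u)$ is strictly increasing in $\zeta\in[1,\infty)$.*

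*Proof.* Let $\zeta\ge1$ and choose $\tau>0$ with $\tau+1/\tau=2\zeta$. The spectral density is proportional to $(1+\tau^2\omega^2)^{-1}(1+\tau^{-2}\omega^2)^{-1}$. So $r_\zeta$ is a multiple of a convolution of two-sided exponentials, and Theorem II.1(a,b) applies.

For $\tilde\zeta>\zeta\ge 1$, the difference $d=r_{\tilde\zeta}-r_\zeta$ has zero initial data and solves

$$
d''+2\zeta d'+d=-2(\tilde\zeta-\zeta)\,r_{\tilde\zeta}' .
$$

Both the right side and the Green function $-r_\zeta'$ are positive on $t>0$. Hence $d>0$ there, and monotonicity follows.

Now let $\zeta<1$. Expanding (2) for large $t$ gives

$$
\Gamma_{r_\zeta}=r_\zeta''''+2r_\zeta''+r_\zeta+O(e^{-2\zeta t})=4\zeta^2r_\zeta''+O(e^{-2\zeta t}).
$$

The leading term is $e^{-\zeta t}$ times a nonzero sinusoid. Thus $\Gamma_{r_\zeta}$ takes negative values, and Theorem II.1(c) applies. ∎

### B. Mean Reverting Processes and Relaxation Cascades

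A mean-reverting process driven by Ornstein–Uhlenbeck noise, with ratio $\kappa$ between the two time constants, has normalized correlation function $r_\zeta$ with $\zeta=(1+\kappa)/(2\sqrt\kappa)$. By Corollary III.1, its Fano factor is strictly increasing in $|\log\kappa|$ at each threshold, measured in standard deviations of the output.

The optimality of matched time constants extends to any number of stages. White noise passed through $n$ first-order relaxations has spectral density proportional to

$$
\prod_{j=1}^n(1+\tau_j^2\omega^2)^{-1},\qquad \tau_j\ge0\ \text{ not all zero}. \tag{3}
$$

For $n\ge2$, let $m_n\in\mathcal C$ correspond to equal $\tau_j$. It is the Matérn kernel of smoothness $n-\tfrac12$.

**Corollary III.2.** *Let $n\ge2$. Suppose that $r\in\mathcal C$, that its spectral density is a positive mixture of functions (3), and that $r\ne m_n$. Then $\mathrm F_r^\uparrow(u)>\mathrm F_{m_n}^\uparrow(u)$ for every $u$.*

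*Proof.* By Feynman's parametrization, (3) equals $\mathbb E(1+U\omega^2)^{-n}$, where $U=\sum_j w_j\tau_j^2$ and $(w_j)$ is uniform on the simplex. Hence $r(t)=\mathbb E\,m_n(\sqrt V\,t)$ for some positive random variable $V$, and $\mathbb EV=-r''(0)=1$.

Since $(1+\omega^2)^{-n}$ is a positive mixture of the functions $e^{-s\omega^2}$, the kernel $m_n$ is a positive mixture of Gaussian kernels. So $v\mapsto m_n(\sqrt v\,t)$ is convex, and Jensen's inequality gives $r\ge m_n$. Finally, $m_n$ is a multiple of an $n$-fold convolution of two-sided exponentials, so Theorem II.1(a,b) applies. ∎

The corollary allows each stage to have any positive sum of decaying exponentials as its impulse response. Indeed, the autocorrelation of such a response is a positive sum of functions $e^{-|t|/\tau}$, so its squared gain is a positive sum of terms $(1+\tau^2\omega^2)^{-1}$. A Fano factor below $\mathrm F_{m_n}^\uparrow(u)$ at one threshold therefore excludes all such models with at most $n$ stages, whatever their parameters.

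### C. Rational Quadratic Kernels and Other Scale Mixtures

**Corollary III.3.** *Let $m_\infty(t)=e^{-t^2/2}$. Suppose that $r\in\mathcal C$ has the form $r(t)=\mathbb E\,e^{-Vt^2/2}$ with $V>0$ not almost surely constant. Then $\mathrm F_r^\uparrow(u)>\mathrm F_{m_\infty}^\uparrow(u)$ for every $u$. Moreover,*

$$
\mathrm F_{m_2}^\uparrow(u)>\mathrm F_{m_3}^\uparrow(u)>\cdots>\mathrm F_{m_\infty}^\uparrow(u).
$$

*Proof.* We have $\mathbb EV=1$, so $r\ge m_\infty$ by Jensen's inequality. Apply Theorem II.1(a,b). For the chain, apply Corollary III.2 with $n+1$ stages to $r=m_n$, taking one time constant equal to zero. ∎

This class contains the rational quadratic kernels $(1+t^2/(2\alpha))^{-\alpha}$ with $\alpha>1/2$, the oscillators with $\zeta\ge1$, and all the cascades above. At $u=0$, the minimal value for total crossings is $2\mathrm F_{m_\infty}^\uparrow(0)\approx0.57$, the variance constant for the real roots of Kostlan polynomials [16].

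## IV. Discussion

Theorem II.1 makes precise the idea that correlation promotes variability. The idea is valid when the reference process has nonnegative tangency covariance. Under the spectral bound in part (c), it is valid only then. For the oscillator, the dividing line is critical damping. The resulting lower bounds are attained and contain no fitted parameters, and the formula of [4] evaluates them. They can therefore be used to reject a whole class of models at once.

Our results concern the long-time limit, and we make no claim about finite counting windows. Convexity is proved only at the mean level. We also leave open whether the Fano factor is monotone in the shape parameter of the rational quadratic family.

## References

[1] T. Tchumatchenko, A. Malyshev, T. Geisel, M. Volgushev, and F. Wolf, "Correlations and synchrony in threshold neuron models," *Phys. Rev. Lett.*, vol. 104, 058102, 2010.

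[2] L. D. Lutes and S. Sarkani, *Random Vibrations*. Elsevier, 2004.

[3] S. O. Rice, "Mathematical analysis of random noise," *Bell Syst. Tech. J.*, vol. 23, pp. 282–332, 1944.

[4] S. Rawat, F. Morone, D. J. Heeger, and S. Martiniani, "Exact variance and Fano factor for arbitrary level crossings in stationary Gaussian processes," arXiv:2605.25278, 2026.

[5] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, pp. 463–501, 1962.

[6] V. I. Piterbarg, *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. AMS, 1996.

[7] H. Cramér and M. R. Leadbetter, *Stationary and Related Stochastic Processes*. Wiley, 1967.

[8] D. Geman, "On the variance of the number of zeros of a stationary Gaussian process," *Ann. Math. Statist.*, vol. 43, pp. 977–982, 1972.

[9] M. F. Kratz and J. R. León, "On the second moment of the number of crossings by a stationary Gaussian process," *Ann. Probab.*, vol. 34, pp. 1601–1607, 2006.

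[10] E. Slud, "Multiple Wiener–Itô integral expansions for level-crossing-count functionals," *Probab. Theory Related Fields*, vol. 87, pp. 349–364, 1991.

[11] M. Ancona and T. Letendre, "Zeros of smooth stationary Gaussian processes," arXiv:2007.03240, 2020.

[12] R. Lachièze-Rey, "Variance linearity for real Gaussian zeros," arXiv:2006.10341, 2020.

[13] E. Assaf, J. Buckley, and N. Feldheim, "An asymptotic formula for the variance of the number of zeroes of a stationary Gaussian process," *Probab. Theory Related Fields*, vol. 187, pp. 999–1036, 2023.

[14] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, pp. 467–473, 1987.

[15] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[16] F. Dalmao, "CLT for the zeros of Kostlan Shub Smale random polynomials," arXiv:1504.05355, 2015.

[17] J. W. Craig, "A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations," in *Proc. IEEE MILCOM*, 1991, pp. 571–575.

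[18] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inform. Theory*, vol. 4, pp. 69–72, 1958.

[19] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.

[20] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd ed. De Gruyter, 2012, ch. 1.

## Appendix A. Theory for the Pair Density

For $r^2+p^2<1$ and any real $q$, put

$$
c=\sqrt{1-r^2},\qquad \sigma^2=1-\frac{p^2}{c^2},\qquad \rho=r+\frac{q-r}{\sigma^2},\qquad A=\sigma^2(1-\rho)=1-q-\frac{p^2}{1+r}.
$$

On $\mathcal D$, the quantities $\sigma^2$ and $\rho$ are the conditional variance and correlation of $\dot X_0,\dot X_t$ given $X_0,X_t$. The set $\mathcal D$ is described by $r^2+p^2<1$ and $|\rho|<1$.

Write $r=-\cos a$ with $a\in(0,\pi)$, so that $c=\sin a$. Along a curve,

$$
a'=p/c,\qquad \sigma^2=1-a'^2,\qquad a''=-\sigma^2\rho/c . \tag{A.1}
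$$

### A. An Angular Formula

**Lemma A.1.** *On $\mathcal D$,*

$$
K_u=\frac{\sigma^2}{c}\int_0^\pi(\rho+\cos\theta)_+\,e^{-u^2\lambda_\theta}\,d\theta,\qquad
\lambda_\theta=\frac1{1+r}+\frac{p^2}{(1+r)^2\sigma^2(1+\cos\theta)} . \tag{A.2}
$$

*Proof.* As in [4], let $Z_1=(\dot X_t-\dot X_0)/\sqrt2$ and $Z_2=(\dot X_t+\dot X_0)/\sqrt2$. Given $X_0=X_t=u$, these are independent Gaussian variables. Their means are $\gamma=\sqrt2\,pu/(1+r)$ and $0$, and their variances are $A$ and $B=2\sigma^2-A$. Therefore

$$
K_u=\frac{\pi}{2c}\,e^{-u^2/(1+r)}\;\mathbb E(Z_2^2-Z_1^2)_+ .
$$

Craig's formula [17] can be written as

$$
\mathbb P(Z_2^2>x)=\frac1\pi\int_0^B\frac{e^{-x/(2w)}}{\sqrt{w(B-w)}}\,dw,\qquad x\ge0 .
$$

Integrate over $x>Z_1^2$, and use $\mathbb E\,e^{-Z_1^2/(2w)}=\sqrt{w/v}\;e^{-\gamma^2/(2v)}$ with $v=w+A$. This gives

$$
\mathbb E(Z_2^2-Z_1^2)_+=\frac2\pi\int_A^{2\sigma^2}\frac{(v-A)\,e^{-\gamma^2/(2v)}}{\sqrt{v(2\sigma^2-v)}}\,dv .
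$$

Substituting $v=\sigma^2(1+\cos\theta)$ proves (A.2). ∎

From now on, (A.2) defines $K_u$ for $r^2+p^2<1$ and all real $q$. Since $0\le K_u\le K_0$, dominated convergence in (1) shows that $\mathrm F_r^\uparrow$ is continuous in $u$.

### B. The First Variation

We use the following smoothing. Convolve $r\in\mathcal C$ with a narrow Gaussian density, and restore the normalization by rescaling amplitude and time. The result is the correlation function of a smooth process. If $r$ is $C^4$ on $(0,\infty)$, the smoothed functions converge to $r$ in $C^4$ on compact subsets of $(0,\infty)$ as the width tends to zero. Smoothing preserves the Pólya frequency property.

**Lemma A.2.** *If $r\in\mathcal C$ is $C^4$ on $(0,\infty)$, then for $t>0$,*

$$
(\partial_rK_0)[r]-\frac{d}{dt}(\partial_pK_0)[r]-\frac{d^2}{dt^2}(\partial_qK_0)[r]=\frac{\Gamma_r}{\sqrt{\det\Sigma}} . \tag{A.3}
$$

*Proof.* Both sides are continuous functions of $r(t),\dots,r''''(t)$, so by smoothing we may assume that $X$ is smooth. For a Schwartz function $\Phi(x,y)$, write $\Phi^t=\Phi(X_t,\dot X_t)$ and $P(r,p,q)=\mathbb E[\Phi^0\Phi^t]$. Price's theorem [18] gives

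$$
P_r=\mathbb E[\Phi_x^0\Phi_x^t],\qquad P_p=\mathbb E[\Phi_x^0\Phi_y^t-\Phi_y^0\Phi_x^t],\qquad P_q=\mathbb E[\Phi_y^0\Phi_y^t].
$$

For jointly stationary differentiable processes $U$ and $V$, we have $\frac d{dt}\mathbb E[U_0V_t]=\mathbb E[U_0\dot V_t]=-\mathbb E[\dot U_0V_t]$. Hence

$$
P_r-\frac{d}{dt}P_p-\frac{d^2}{dt^2}P_q=\mathbb E[\Psi_0\Psi_t],
$$

where

$$
\Psi_t=\Phi_x^t-\frac d{dt}\Phi_y^t=(\Phi_x-y\Phi_{xy})^t-\ddot X_t\,\Phi_{yy}^t .
$$

Condition on $\mathbf Q$ and integrate by parts. Each side becomes the pairing of $\Phi\otimes\Phi$ with a polynomial times a nondegenerate Gaussian density. The identity therefore extends to tempered distributions $\Phi$.

Take $\Phi=\delta(x)\,y_+$. Then $P=K_0/(4\pi^2)$, while $\Phi_x-y\Phi_{xy}=0$ and $\Phi_{yy}=\delta(x)\delta(y)$. The right side becomes

$$
f_{\mathbf Q}(0)\,\mathbb E[\ddot X_0\ddot X_t\mid\mathbf Q=0]=\frac{\Gamma_r}{4\pi^2\sqrt{\det\Sigma}} .\qquad ∎
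$$

### C. Proof of Theorem II.1(b) and (c)

For (b), smoothing again lets us assume that the process is smooth. Fix $t>0$ and a small $\varepsilon>0$. Consider the covariance of $X_{2\varepsilon}$ and $X_{t-2\varepsilon}$ given $X_0,X_\varepsilon,X_{t-\varepsilon},X_t$.

By the Schur complement formula, it is a ratio of determinants. The denominator is the covariance determinant of the four conditioning variables. The numerator is $\det[r_*(x_i-y_j)]$ with

$$
x=(0,\varepsilon,2\varepsilon,t-\varepsilon,t),\qquad y=(0,\varepsilon,t-2\varepsilon,t-\varepsilon,t),
$$

and is nonnegative. The same quantity is the conditional covariance of the second differences $X_0-2X_\varepsilon+X_{2\varepsilon}$ and $X_t-2X_{t-\varepsilon}+X_{t-2\varepsilon}$. Since $\Sigma$ is invertible, dividing by $\varepsilon^4$ and letting $\varepsilon\to0$ gives $\Gamma_{r_*}(t)\ge0$.

For (c), take a nonzero even smooth function $\phi\ge0$, supported so close to $\pm t_0$ that $\Gamma_{r_*}<0$ on the positive part of its support. Its Fourier transform decays faster than any power. Thus $r_*+\varepsilon\phi\in\mathcal C$ for small $\varepsilon>0$. By (1), (A.3) and integration by parts,

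$$
\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\mathrm F^\uparrow_{r_*+\varepsilon\phi}(0)=\frac1\pi\int_0^\infty\frac{\Gamma_{r_*}\,\phi}{\sqrt{\det\Sigma}}\,dt<0 .\qquad ∎
$$

## Appendix B. Theory for Mean-Level Crossings

Define

$$
L=K_0-\sigma^2-a\sigma^2\rho/c .
$$

By (A.1), along any curve,

$$
L=K_0-1+(aa')' . \tag{B.1}
$$

The idea of adding such a total derivative is taken from [13]. There it is done chaos by chaos, to extract the factor $(r+r'')^2$. We show that it also makes the full integrand convex.

On $\mathcal D$, write $\rho=-\cos b$ with $b\in(0,\pi)$. Then (A.2) gives $K_0=(\sigma^2/c)(\sin b+b\rho)$. With $\eta=(b-a)/c$, we obtain

$$
L=\sigma^2\Big(\frac{\sin b}{c}-1+\eta\rho\Big),\qquad L_q=\eta,\qquad L_{qq}=\frac1{c\,\sigma^2\sin b}>0 . \tag{B.2}
$$

Note that $\eta=0$ exactly when $q=r$, and that $L=0$ there.

### A. Convexity

**Lemma B.1.** *The function $L$ is convex on $\mathcal D$. Its Hessian is positive definite wherever $q\ne r$.*

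*Proof.* By continuity, it suffices to prove the second statement, so let $\eta\neq0$. Regard $W=L-\eta q$ as a function of $(r,p,\eta)$. Its Hessian in $(r,p)$ at fixed $\eta$ is the Schur complement of $L_{qq}$ in the Hessian of $L$. We must show that this $2\times2$ matrix is positive definite.

From (B.2), $q=r+\sigma^2(\rho-r)$ and $b=a+\eta c$, we get

$$
W=\sigma^2J-\eta r,\qquad J(r,\eta)=G-1+\eta r,\qquad G=\frac{\sin b}{c}=\cos\eta c-r\,\frac{\sin\eta c}{c}.
$$

Here $cJ=\sin b-\sin a-(b-a)\cos a<0$, because the sine is strictly concave on $(0,\pi)$.

*Step 1: $J_{rr}>0$.* Put $w=-\eta r$ and $z=|\eta|c=|b-a|\in(0,\pi)$, so that $z^2=\eta^2-w^2$. For $n\ge0$, let

$$
\varphi_n(z)=\frac{j_n(z)}{z^n}=\frac1{2^nn!}\int_0^1(1-s^2)^n\cos(zs)\,ds ,
$$

where $j_n$ is the spherical Bessel function. These functions are positive on $(0,\pi)$. With $\varphi_{-1}=\cos z$, they satisfy $\varphi_n'=-z\varphi_{n+1}$ for $n\ge-1$. At fixed $\eta$, this says $\partial_w\varphi_n=w\varphi_{n+1}$. Since $G=\cos z+w\varphi_0$,

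$$
\eta^{-2}J_{rr}=G_{ww}=(\varphi_0+3w\varphi_1)+w^2(\varphi_1+w\varphi_2). \tag{B.3}
$$

This is positive when $w\ge0$.

Suppose that $w<0$. Since $G>0$, we have $|w|\varphi_0<\cos z$, and so $z<\pi/2$. In that range,

$$
\varphi_0^2\ge(1-z^2/6)^2\ge1-z^2/3\ge\cos z .
$$

Hence $|w|<\varphi_0\le1$. The integral formula also gives $\varphi_2\le\varphi_1\le1/3$. Both brackets in (B.3) are therefore positive.

*Step 2: two inequalities for $J$.* By Step 1 and the Schur complement, $\ell(r,q)=L(r,0,q)$ is convex on $(-1,1)^2$. It vanishes on the diagonal. At the point $(r,\rho)$, its value is $J+\eta(\rho-r)$ and its gradient is $(J_r-\eta,\eta)$. Evaluating the tangent plane at $(s,s)$ gives $J+(s-r)J_r\le0$. Letting $s\to\pm1$ yields

$$
J+(1-r)J_r\le0,\qquad J-(1+r)J_r\le0 . \tag{B.4}
$$

*Step 3: general $p$.* Let $k=-J/c^2>0$, so that $W=J+p^2k-\eta r$. Then $W_{pp}=2k>0$. The determinant of the Hessian is

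$$
2k\,(J_{rr}+p^2k_{rr})-4p^2k_r^2 ,
$$

which is affine in $p^2$. At $p^2=0$ it is positive by Step 1. At $p^2=c^2$, the identity $J_{rr}=2k+4rk_r-c^2k_{rr}$ reduces it to

$$
4\big(k+(1+r)k_r\big)\big(k-(1-r)k_r\big)=\frac4{c^4}\big(J+(1-r)J_r\big)\big(J-(1+r)J_r\big).
$$

This is nonnegative by (B.4). The determinant is thus positive for $0\le p^2<c^2$. ∎

### B. Proof of Theorem II.2

For $r\in\mathcal C$, we have $aa'\to-\pi$ as $t\downarrow0$ and $aa'\to0$ as $t\to\infty$. Equations (1) and (B.1) give

$$
\mathrm F_r^\uparrow(0)=\frac1\pi\int_0^\infty L[r]\,dt .
$$

Convexity follows from Lemma B.1.

Let $d$ be the difference of two distinct members of $\mathcal C$. Since $d(0)=d'(0)=0$, the function $d+d''$ is nonzero on some interval. For $t$ in that interval, the segment joining the two triples meets the plane $q=r$ at most once. So $L$ is strictly convex on that segment, and the convexity is strict. ∎

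### C. Comparison on an Interval

The next lemma applies to curves that need not be correlation functions. We write $C^{1,1}$ for the functions with a Lipschitz derivative.

**Lemma B.2.** *Let $r_*$ satisfy the hypotheses of Theorem II.1(a), and let $0<\tau_1<\tau_2$. Let $g\in C^{1,1}[\tau_1,\tau_2]$ satisfy $g^2+g'^2<1$ everywhere and $\rho[g]\le1$ almost everywhere. If $g\ge r_*$, with equality at both endpoints, then*

$$
\int_{\tau_1}^{\tau_2}K_0[g]\,dt\ge\int_{\tau_1}^{\tau_2}K_0[r_*]\,dt .
$$

*Proof.* Let $d=g-r_*$, and mark quantities evaluated along $r_*$ with a star. We claim that, almost everywhere,

$$
L[g]-L[r_*]\ge L_r[r_*]\,d+L_p[r_*]\,d'-\eta_*d'' . \tag{B.5}
$$

Where $|\rho[g]|\le1$, this is the tangent plane inequality from Lemma B.1, extended to $\rho=\pm1$ by continuity.

In the region $\rho<-1$ we have $K_0=0$. Since $a\ge a_*$ and $a/\sin a$ is increasing,

$$
L_q=-\frac a{\sin a}\le-\frac{a_*}{\sin a_*}<\eta_* .
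$$

So the excess of $L$ over its tangent plane grows as $q$ decreases from the value where $\rho=-1$. This proves (B.5).

Integrate (B.5) by parts, using $d(\tau_i)=0$. By (B.1), $L$ and $K_0$ have the same variational derivative, namely (A.3). At the endpoints, $aa'-a_*a_*'=a_*d'/c_*$ and $\eta_*+a_*/c_*=b_*/c_*$. Hence

$$
\int_{\tau_1}^{\tau_2}\big(K_0[g]-K_0[r_*]\big)\,dt\ \ge\ \int_{\tau_1}^{\tau_2}\frac{\Gamma_{r_*}\,d}{\sqrt{\det\Sigma_*}}\,dt-\Big[\frac{b_*}{c_*}\,d'\Big]_{\tau_1}^{\tau_2}.
$$

The right side is nonnegative, because $d\ge0$ and $d'(\tau_1)\ge0\ge d'(\tau_2)$. ∎

## Appendix C. Theory for Arbitrary Levels

### A. Truncated Kernels

For $\lambda>1/2$, define

$$
M_\lambda=\frac{\sigma^2}c\int_0^\pi(\rho+\cos\theta)_+\,\mathbf 1\{\lambda_\theta<\lambda\}\,d\theta .
$$

Since $\lambda_\theta>1/2$, formula (A.2) gives

$$
K_u=u^2\int_{1/2}^\infty e^{-\lambda u^2}M_\lambda\,d\lambda,\qquad u\ne0 . \tag{C.1}
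$$

Fix $\lambda$, write $M=M_\lambda$, and put $h=1/\lambda-1\in(-1,1)$. Let $\widetilde M$ be defined like $M$, but without the positive part. Then $\max(0,\widetilde M)\le M\le K_0$, and $M=0$ when $r\le h$.

For $r>h$, set

$$
H=\frac1{r-h}\Big(1-q-\frac{p^2}{r-h}\Big),\qquad\text{so that}\qquad H[g]=\big(\log(g-h)\big)''+\frac1{g-h}.
$$

**Lemma C.1.** *Let $r>h$ and $r^2+p^2<1$.*

*(i) If $H\ge0$, then $M=K_0$ and $\rho\le1$. If $H\le0$, then $M=\widetilde M$.*

*(ii) There are $C^1$ functions $\beta(r)$ and $S(r,p)$ such that, almost everywhere along every $C^{1,1}$ curve in this region,*

$$
\widetilde M=2\Big|\frac{d\beta}{dt}\Big|-\frac{dS}{dt}. \tag{C.2}
$$

*The function $\beta$ is increasing and tends to $0$ as $r\downarrow h$. The function $S$ is nondecreasing in $p$, and $|S|\le2\beta$.*

*Proof.* Put $v_\theta=\sigma^2(1+\cos\theta)$, so that $\sigma^2(\rho+\cos\theta)=v_\theta-A$. The condition $\lambda_\theta<\lambda$ is equivalent to

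$$
v_\theta>\bar v:=\frac{(1+h)\,p^2}{(1+r)(r-h)}=\frac{p^2}{r-h}-\frac{p^2}{1+r}.
$$

Moreover, $(r-h)H=A-\bar v$. If $A\ge\bar v$, the truncation removes nothing, and $A\ge0$ gives $\rho\le1$. If $A\le\bar v$, the positive part is redundant. This proves (i).

For (ii), let $\xi=p/c$, and define $\beta\in(0,\pi/2)$ by

$$
\cos^2\beta=\frac{(1+h)(1-r)}{(1-h)(1+r)} .
$$

Then $\beta$ is increasing in $r$, tends to $0$ as $r\downarrow h$, and satisfies $\bar v=2\xi^2\cot^2\beta$. Hence $v_\theta>\bar v$ means $\theta<\Theta$, where

$$
\Theta(\beta,\xi)=2\arccos\min\Big\{1,\frac{|\xi|\cot\beta}{\sqrt{1-\xi^2}}\Big\}.
$$

It follows that $\widetilde M=(\sigma^2/c)(\rho\Theta+\sin\Theta)$.

Define $S=\int_0^\xi\Theta(\beta,x)\,dx$. For $|x|<\sin\beta$,

$$
\partial_\beta\Theta(\beta,x)=\frac{2|x|}{\sin^2\beta\,\sqrt{1-x^2/\sin^2\beta}},
$$

and $\Theta=0$ for $|x|\ge\sin\beta$. Since $\Theta$ is absolutely continuous and nondecreasing in $\beta$, we may integrate this in $x$. We obtain

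$$
\partial_\xi S=\Theta,\qquad
\partial_\beta S=2\operatorname{sgn}(\xi)\Big(1-\sqrt{(1-\xi^2/\sin^2\beta)_+}\Big)=2\operatorname{sgn}(\xi)\Big(1-\sigma\sin\frac\Theta2\Big).
$$

Both derivatives are continuous. Also $|\partial_\beta S|\le2$ and $S\to0$ as $\beta\downarrow0$, so $|S|\le2\beta$.

Along a curve, $\beta'=\xi\cot\beta/c$, and $\xi'=-\sigma^2\rho/c$ by (A.1). When $\Theta>0$, we have $|\beta'|=(\sigma/c)\cos(\Theta/2)$. In all cases, therefore,

$$
S'=-\frac{\sigma^2\rho\,\Theta}{c}+2|\beta'|-\frac{\sigma^2\sin\Theta}{c},
$$

which is (C.2). ∎

### B. The Obstacle Argument

**Lemma C.2.** *Let $r_*$ satisfy the hypotheses of Theorem II.1(a), and let $0<t_1<t_2$. Let $f\in C^2[t_1,t_2]$ satisfy $f^2+f'^2<1$ and $f\ge r_*$, with equality at both endpoints. Then, for every $\lambda>1/2$,*

$$
\int_{t_1}^{t_2}M_\lambda[f]\,dt\ge\int_{t_1}^{t_2}M_\lambda[r_*]\,dt .
$$

*Proof.* Let $I$ be a component of $\{t\in[t_1,t_2]:f(t)>h\}$ that meets $\{r_*>h\}$. Choose $\tau_1<\tau_2$ in $I\cap\{r_*>h\}$, with $\tau_i=t_i$ whenever $t_i\in I$. It suffices to prove

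$$
\int_IM[f]\,dt\ge\int_{\tau_1}^{\tau_2}M[r_*]\,dt . \tag{C.3}
$$

Indeed, $M\ge0$, and $M[r_*]$ vanishes outside $\{r_*>h\}$. We can then let $[\tau_1,\tau_2]$ increase to cover $I\cap\{r_*>h\}$ and sum over $I$.

*Step 1: an intermediate curve.* We construct $g\in C^{1,1}[\tau_1,\tau_2]$ with $g>h$, $r_*\le g\le f$ and $g(\tau_i)=r_*(\tau_i)$, such that

$$
H[g]\ge0\ \text{ a.e. on }\{g>r_*\},\qquad H[g]\le0\ \text{ a.e. on }\{g<f\}. \tag{C.4}
$$

The construction is the standard penalization method [19]. Let $\varepsilon_0>0$ be the smallest of $r_*(\tau_1)-h$, $r_*(\tau_2)-h$ and $\min_{[\tau_1,\tau_2]}(f-h)$. Choose a smooth, strictly increasing $\mu:\mathbb R\to(0,\infty)$ with $\mu(y)=y$ for $y\ge\varepsilon_0$. The obstacles

$$
\psi_-=\log\mu(r_*-h),\qquad \psi_+=\log(f-h)
$$

are $C^2$ and satisfy $\psi_-\le\psi_+$.

Among $H^1$ functions equal to $\psi_-$ at both endpoints, minimize the convex coercive functional

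$$
\int_{\tau_1}^{\tau_2}\Big(\tfrac12\psi'^2+e^{-\psi}+\tfrac n2(\psi-\psi_+)_+^2+\tfrac n2(\psi_--\psi)_+^2\Big)dt .
$$

The minimizer $\psi_n$ is $C^2$ and solves

$$
\psi_n''+e^{-\psi_n}=n(\psi_n-\psi_+)_+-n(\psi_--\psi_n)_+ .
$$

At a positive maximum of $\psi_n-\psi_+$, this gives $n(\psi_n-\psi_+)\le\psi_+''+e^{-\psi_+}$. At a positive maximum of $\psi_--\psi_n$, it gives $n(\psi_--\psi_n)\le-\psi_-''-e^{-\psi_-}$. Both penalty terms are therefore uniformly bounded, and $\psi_n$ is bounded in $C^2$.

A subsequence converges in $C^1$, with weak-star convergence of the second derivatives. The limit $\psi\in C^{1,1}$ lies between the obstacles. Almost everywhere, $\psi''+e^{-\psi}$ is nonnegative on $\{\psi>\psi_-\}$ and nonpositive on $\{\psi<\psi_+\}$.

In particular, $\psi$ is concave on each component of $\{\psi<\psi_+\}$. Its values at the ends of such a component are at least $\log\varepsilon_0$, so $\psi\ge\log\varepsilon_0$ everywhere. Set $g=h+e^\psi$. Then $\psi=\log\mu(g-h)$, and the strict monotonicity of $\mu$ gives all the stated properties.

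*Step 2: $g^2+g'^2<1$.* At an interior point of contact with $r_*$ or $f$, the curves are tangent, so the inequality holds. By continuity, it also holds at limits of such points. Every other point lies in the closure of a maximal interval on which $r_*<g<f$.

On such an interval $H[g]=0$. With $y=g-h$, this implies that $(g'^2-2y)/y^2$ is a constant $C$. Hence

$$
\frac{1-g^2-g'^2}{y^2}=\frac{1-h^2}{y^2}-\frac{2(1+h)}y-1-C .
$$

The right side decreases in $y$ on $(0,1-h)$. It is therefore enough to check its positivity where $g$ is largest on the closed interval. There, either $g'=0$, or the point is an interior contact point, or it is some $\tau_i$. In the last case, $g=r_*$ and $g'$ lies between $0$ and $r_*'$. Each case gives $g^2+g'^2<1$.

*Step 3: comparison of $g$ with $r_*$.* Almost everywhere on $\{g=r_*\}$, the first two derivatives of the two curves agree. Almost everywhere on $\{g>r_*\}$, (C.4) and Lemma C.1(i) give $M[g]=K_0[g]$ and $\rho[g]\le1$. Since $M\le K_0$, we have

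$$
M[g]-M[r_*]\ge K_0[g]-K_0[r_*]\quad\text{a.e.}
$$

Lemma B.2 now gives $\int_{\tau_1}^{\tau_2}M[g]\ge\int_{\tau_1}^{\tau_2}M[r_*]$.

*Step 4: comparison of $g$ with $f$.* Almost everywhere on $\{g=f\}$, we have $M[g]=M[f]$. Consider a component of $\{g<f\}$ with endpoints $s_1<s_2$. There $\log(g-h)$ is concave, so $g$ increases up to some $s_0\in[s_1,s_2]$ and then decreases. Also $M[g]=\widetilde M[g]$ almost everywhere on the component.

Write $\beta_g$ and $S_g$ for the values of $\beta$ and $S$ along $g$, and similarly for $f$. By (C.2),

$$
\int_{s_1}^{s_2}M[g]\,dt=4\beta_g(s_0)-(2\beta_g-S_g)(s_1)-(2\beta_g+S_g)(s_2). \tag{C.5}
$$

For any $\tilde s_1\le s_0\le\tilde s_2$ in $I$, the bound $M\ge\widetilde M$ and (C.2) give

$$
\int_{\tilde s_1}^{\tilde s_2}M[f]\,dt\ge4\beta_f(s_0)-(2\beta_f-S_f)(\tilde s_1)-(2\beta_f+S_f)(\tilde s_2). \tag{C.6}
$$

We compare the right sides term by term. First, $\beta_f(s_0)\ge\beta_g(s_0)$. At the left endpoint there are two cases.

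- If $g(s_1)=f(s_1)$, take $\tilde s_1=s_1$. Then $g'(s_1)\le f'(s_1)$, so $(2\beta_f-S_f)(s_1)\le(2\beta_g-S_g)(s_1)$.
- Otherwise $s_1=\tau_1\ne t_1$. Then $t_1\notin I$, so $f$ tends to $h$ at the left end of $I$. Let $\tilde s_1$ tend to that end. Then $(2\beta_f-S_f)(\tilde s_1)\to0$, while $(2\beta_g-S_g)(s_1)\ge0$.

The right endpoint is treated in the same way, using $g'(s_2)\ge f'(s_2)$ in the case of contact.

Thus (C.5) is at most the integral of $M[f]$ over the component, extended to an end of $I$ in the second case. These intervals do not overlap each other or the contact set, except at endpoints. Summing gives $\int_IM[f]\ge\int_{\tau_1}^{\tau_2}M[g]$. Together with Step 3, this proves (C.3). ∎

### C. Proof of Theorem II.1(a)

We first approximate $r$ by curves to which Lemma C.2 applies. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$.

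If $r-r_*$ has positive zeros $t_n\to0$, set $r_n=r$. Otherwise, $r>r_*$ on some interval $(0,2\tau]$, and we set

$$
r_n(t)=r\big(t+n^{-1}\chi(t/\tau-1)\big).
$$

This function is a translate of $r$ on $[0,\tau]$, converges to $r$ in $C^2[\tau,2\tau]$, and equals $r$ beyond $2\tau$. Since $r_n(0)<1=r_*(0)$, the difference $r_n-r_*$ has a last zero $t_n$ in $(0,2\tau)$. Uniform convergence gives $t_n\to0$.

In both cases, define

$$
f_n=r_*+\chi(t-n)\,(r_n-r_*)\qquad\text{on }[t_n,n+1].
$$

On $[n,n+1]$, the curves $f_n$ and $r_*$ tend to zero with two derivatives. So $f_n$ satisfies the hypotheses of Lemma C.2 for large $n$. The same facts, together with the integrability of $K_u[r]-e^{-u^2}$ and $K_u[r_*]-e^{-u^2}$ on $(0,\infty)$, give

$$
\int_{t_n}^{n+1}\big(K_u[f_n]-K_u[r_*]\big)\,dt\longrightarrow\int_0^\infty\big(K_u[r]-K_u[r_*]\big)\,dt .
$$

By (1) and (C.1), for $u\ne0$,

$$
\frac{\mathrm F_r^\uparrow(u)-\mathrm F_{r_*}^\uparrow(u)}{u^2}
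=\lim_{n\to\infty}\frac1\pi\int_{1/2}^\infty e^{-(\lambda-1/2)u^2}\left(\int_{t_n}^{n+1}\big(M_\lambda[f_n]-M_\lambda[r_*]\big)\,dt\right)d\lambda . \tag{C.7}
$$

The inner integral is nonnegative by Lemma C.2. Each term of the sequence is therefore completely monotone in $u^2$, and so is the finite pointwise limit [20]. In particular, $\mathrm F_r^\uparrow(u)\ge\mathrm F_{r_*}^\uparrow(u)$ for $u\ne0$, and also for $u=0$ by continuity.

It remains to prove strictness. Apply this inequality to $(r+r_*)/2$ and use Theorem II.2:

$$
\mathrm F_{r_*}^\uparrow(0)\le\mathrm F_{(r+r_*)/2}^\uparrow(0)<\tfrac12\big(\mathrm F_r^\uparrow(0)+\mathrm F_{r_*}^\uparrow(0)\big).
$$

Hence $\mathrm F_r^\uparrow(0)>\mathrm F_{r_*}^\uparrow(0)$. By continuity in $u$, the completely monotone function (C.7) is not identically zero. By Bernstein's theorem [20], it is the Laplace transform of a nonzero positive measure, and so it is strictly positive for every $u\ne0$. ∎
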